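# A Gradient-Norm Threshold for the Statistical Query Simulation of Mini-Batch SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch stochastic gradient descent (SGD) with batch size $b$ and gradient precision $\rho$ can emulate every sample-based learner when $\rho<1/(8b)$. It is no stronger than statistical query (SQ) learning when $\rho$ exceeds $1/\sqrt b$ by a logarithmic factor. Abbe, Kamath, Malach, Sandon and Srebro proved both facts and left the range between them open. We determine when SGD reduces to SQ learning in this range, apart from logarithmic windows at its two ends. If per-example gradients have Euclidean norm at most $R$, the cost of an SQ simulation is $\exp(\Theta(R^2/(\rho b)^2))$, up to polynomial factors. Hence, on $n$-bit inputs, SGD with $p$ parameters stays within SQ learning exactly when $p=O((\rho b)^2\log n)$. A polylogarithmic factor below the threshold, a Wasserstein coupling shows that rounding can hide the whole difference between a mini-batch gradient and a Gaussian vector, and the simulation runs in polynomial time. The same exponent governs SGD with independent Gaussian noise, where there is no adversary.

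## 1 Introduction

Mini-batch SGD fits a model $f_w$, $w\in\mathbb R^p$, by the recursion

$$
w_{t+1}=w_t-\gamma g_t,\qquad g_t\approx \bar g_t:=\frac1b\sum_{i=1}^b\phi_{w_t}(z_{t,i}),\qquad 0\le t<T. \tag{1}
$$

Here the $z_{t,i}$ are independent examples with $n$-bit inputs, $\phi_w(z)\in[-1,1]^p$ is the clipped gradient of the loss, and $g_t$ equals $\bar g_t$ up to precision $\rho$.

Lower bounds for SQ algorithms (Kearns, 1998) are routinely read as evidence that (1) fails. Abbe et al. (2021) asked when this reading is justified. They proved that SQ algorithms simulate (1) when $b\rho^2\ge C\log(Tp/\delta)$, and that (1) simulates every sample-based learner when $\rho b<1/8$. Their results leave open the intermediate regime

$$
1/\rho\ \lesssim\ b\ \lesssim\ (\log n)/\rho^2. \tag{2}
$$

In this regime the sampling noise can be far larger than the precision. We show that whether SGD exceeds SQ learning there is decided by

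$$
\kappa:=\frac{R}{\rho b},\qquad R:=\sup_{w,z}\|\phi_w(z)\|_2\le\sqrt p. \tag{3}
$$

### 1.1 Gaussian Replacement of the Mini-Batch

The known simulation replaces $\bar g_t$ by its expectation. The replacement error can have order $b^{-1/2}$, so that argument does not reach into (2).

We take our approach from Kong and Srikant (2026). To study the tails of stochastic approximation, they bound the Wasserstein distance to a Gaussian with explicit dependence on its order, and then set the order to about $\log(1/\delta)$. The Gaussian carries the main fluctuation, and the remainder is small with probability $1-\delta$. For our problem, the point is that an SQ algorithm can generate the Gaussian itself. Only the remainder has to fit within the precision.

**Contributions:** We show that the remainder is at most $(R/b)\,\mathrm{polylog}$ in every coordinate. Consequently, if

$$
\kappa\,\log(eb)\,\log(eTp/\delta)\le c,
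$$

then gradient descent with matched Gaussian noise is, with probability $1-\delta$, a legal execution of SGD. This gives an SQ simulation with polynomial running time (Theorem 1). For $R=O(1)$, it lowers the precision at which SGD is known to reduce to SQ learning from about $b^{-1/2}$ to about $b^{-1}$.

### 1.2 The Exact Threshold

When running time is not counted, we remove the logarithmic losses by replacing the Gaussian with a learned surrogate distribution. Theorem 2 gives an SQ simulation of cost $\mathrm{poly}\cdot e^{C\kappa^2}$. Theorem 3 gives an efficiently computable model on which one SGD step solves a problem of SQ cost $e^{c\kappa^2}$. The threshold is therefore $\kappa^2\asymp\log n$.

### 1.3 Applications

Table 1 summarizes the consequences for (2). We also determine the number of parameters needed to learn parities, and we show that one-pass private SGD is an SQ method at every polynomial batch size.

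| Range of $\kappa$ | Power of SGD | Result |
|---|---|---|
| $\kappa=o(1/\log^2n)$ | Simulated efficiently by SQ, using first and second moments | Theorem 1 |
| $\kappa=O(\sqrt{\log n})$ | Simulated by SQ at polynomial cost | Theorem 2 |
| $\kappa/\sqrt{\log n}$ unbounded | Exceeds SQ in one efficient step | Theorem 3 |

*Table 1. Here $T,p,b,1/\rho$ are polynomially bounded, $\rho b=\omega(\log n)$, and $b\rho^2\le c$.*

### 1.4 Related Work

Abbe and Sandon (2020) proved that SGD with batch size one is a universal learner. Abbe et al. (2021) introduced the precision model used here, and their theorems are the closest earlier results. Barzilai and Shamir (2026) study limitations of SGD on multi-index models outside the SQ framework. Our upper bounds hold for all architectures and distributions, but need finite precision or added noise.

The passage from high-order Wasserstein bounds to tail bounds also appears in Austern and Mackey (2022) and Fang and Koike (2023). The couplings of Zhai (2018), Eldan et al. (2020) and Fang et al. (2026) carry polynomial factors of the dimension, which would obscure (3). We therefore prove the coordinatewise bound that we need. Its proof uses the Ornstein–Uhlenbeck and Hermite expansion method of Ledoux et al. (2015), Bonis (2020) and Fang and Koike (2023), with a different speed in each eigendirection.

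Several other ingredients come from differential privacy. Kasiviswanathan et al. (2011) simulate locally private algorithms by SQ algorithms. Applied to (1), this calls for noise on each example, and hence for $\rho$ of order $R/\sqrt b$. We use one noise vector for the whole batch and replace examples one at a time, much as Cheu and Ullman (2021) do in their lower bounds for pan-privacy. Feldman and Ghazi (2017) study general queries on several examples. Our smooth bounded noise follows Dagan and Kur (2022). The Hadamard encoding in Theorem 3 adapts the reconstruction attacks of Dinur and Nissim (2003) and Dwork and Yekhanin (2008).

**Organization:** Section 2 specifies the models. Section 3 states the main results, and Section 4 applies them. Proofs are in the appendices.

## 2 Formulation

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\|Y\|_{L_q}=(\mathbb E|Y|^q)^{1/q}$. Throughout, $\rho\in(0,1]$ and $\delta\in(0,1)$.

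### 2.1 Gradient and Noise Models

Examples $z=(x,y)$ are drawn from a distribution $\mathcal D$ on $\mathcal Z=\{0,1\}^n\times\{0,1\}$. The loss of a predictor is $\mathcal L_{\mathcal D}(f)=\frac12\mathbb E(f(x)-y)^2$.

An *SGD method* consists of a model $f_w$ that is differentiable for almost every $w$, a distribution for $w_0$, and the parameters of (1). It outputs $f_{w_T}$. The vector $\phi_w(z)$ is the loss gradient clipped entrywise to $[-1,1]$, and is set to zero where that gradient is undefined. Our upper bounds use only (3) and $\phi_w(z)\in[-1,1]^p$, so they also cover Euclidean clipping.

**Assumption R (rounding).** The vector $g_t$ is any point of $\rho\mathbb Z^p$ with $\|g_t-\bar g_t\|_\infty\le3\rho/4$. A trajectory obtained in this way is called *legal*. The error of the method is $\mathbb E\sup\mathcal L_{\mathcal D}(f_{w_T})$, where the expectation is over the initialization and the batches, and the supremum is over legal trajectories.

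This is the model of Abbe et al. (2021). If a vector is within $\rho/4$ of $\bar g_t$ in every coordinate, its nearest grid point is a legal $g_t$.

**Assumption G (Gaussian noise).** We have $g_t=\bar g_t+\rho\,\xi_t$, with independent $\xi_t\sim\mathcal N(0,I)$. The error is $\mathbb E\mathcal L_{\mathcal D}(f_{w_T})$.

### 2.2 Statistical Queries

An *SQ method* adaptively asks $k\ge1$ queries $\psi:\mathcal Z\to[-1,1]$ and receives answers within a tolerance $\tau\le 1$ of $\mathbb E_{\mathcal D}\psi$. Its *cost* is $k/\tau^2$. Its error is the expectation, over its own randomness, of the worst loss over valid answers. The oracle may thus know that randomness.

A method *$\delta$-simulates* another if, for every $\mathcal D$, its error is larger by at most $\delta$.

An SGD method is *efficient* if $T,p,b$ are polynomial in $n$ and $w_0,f_w,\phi_w$ can be computed in polynomial time. An SQ method is efficient if its cost, its running time and the evaluation time of its queries are polynomial. We count arithmetic operations and draws of uniform or Gaussian variables at unit cost.

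### 2.3 Two Learning Problems

Let $x'$ denote the last $2\ell$ bits of $x$. In both problems the label is a fair bit, $x'$ is uniform among the points with that label, and the remaining bits of $x$ are independent and uniform.

- $\mathrm{PAR}_\ell$: the label is $\langle s,x'\rangle \bmod 2$ for an unknown $s\ne0$.
- $\mathrm{LINE}_\ell$: writing $x'=(x'_1,x'_2)\in\mathbb F_{2^\ell}^2$, the label is $\mathbf 1\{x_2'=s_1x_1'+s_2\}$ for unknown $s_1,s_2$.

Both are familiar sources of SQ lower bounds (Kearns, 1998; Feldman, 2017).

**Lemma 1.** *An SQ method with error at most $1/16$ on all of $\mathrm{PAR}_\ell$, or on all of $\mathrm{LINE}_\ell$, has cost at least $c\,2^\ell$.*

## 3 Main Results

### 3.1 Wasserstein Bounds for a Mini-Batch

**Lemma 2.** *Let $X_1,\dots,X_b\in\mathbb R^p$ be i.i.d., centered and finitely supported, with $\|X_i\|\le1$. Let $S=\sum_iX_i$. For every $q\ge2$ there is a coupling of $S$ with $G\sim\mathcal N(0,\operatorname{Cov}S)$ such that, for every unit vector $v$,*

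$$
\|\langle v,S-G\rangle\|_{L_q}\le Cq\log(eb).
$$

No lower bound on the covariance is assumed. This is essential, because the designer of the model controls the covariance.

Let $m(w)$ and $\Sigma(w)$ be the mean and covariance of $\phi_w(z)$. Apply Lemma 2 to $(\phi_w(z_i)-m(w))/(2R)$ with $q=2\vee\log(p/\delta)$. Markov's inequality and a union bound over coordinates give a coupling of the batch with $Y\sim\mathcal N(m(w),\Sigma(w)/b)$ such that

$$
\Big\|\frac1b\sum_{i=1}^b\phi_w(z_i)-Y\Big\|_\infty\le \frac{CR}{b}\log(eb)\log\frac{ep}{\delta}\qquad\text{with probability}\ge1-\delta. \tag{4}
$$

### 3.2 From Wasserstein Bounds to Statistical Queries

The *Gaussian recursion* is (1) with $g_t$ equal to the grid point nearest to a fresh draw from $\mathcal N(m(w_t),\Sigma(w_t)/b)$.

**Theorem 1.** *Suppose Assumption R holds and $\kappa\log(eb)\log(eTp/\delta)\le c$.*

1. *The Gaussian recursion can be coupled with i.i.d. batches so that its trajectory is legal with probability at least $1-\delta$.*
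2. *The SGD method is $\delta$-simulated by an SQ method with at most $2Tp^2$ queries of tolerance $c\rho^2\delta^2/(T^2p^4)$. The simulator is efficient if the SGD method is efficient and $1/\rho$, $1/\delta$ are polynomial.*

The simulator asks only for first and second moments of the gradient. Thus, under this condition, a method that must tolerate every legal rounding gains nothing from the non-Gaussian part of its sampling noise.

### 3.3 The Cost of Simulation

**Theorem 2.** *Suppose that Assumption G holds, or that Assumption R holds and $\rho b\ge C\log(eTpb/\delta)$. Then the SGD method is $\delta$-simulated by an SQ method of cost at most*

$$
(enTb/\delta)^C\exp(C\kappa^2).
$$

The simulator learns a distribution whose gradients resemble the true ones after noise is added, and it draws its batches from that distribution. We make no claim about its running time.

### 3.4 A Matching Construction

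**Theorem 3.** *Suppose Assumption R or G holds, $b\ge C((\rho b)^2+\ell)$, and $n\ge2\ell+\log_2b+5$. For each of $\mathrm{PAR}_\ell$ and $\mathrm{LINE}_\ell$ there is an SGD method with deterministic initialization and*

$$
T=1,\qquad \kappa^2\le C\ell,\qquad p\le C\ell\big((\rho b)^2+\ell\big),
$$

*whose error is at most $2^{-\ell}$ on every distribution of the problem. For $\mathrm{LINE}_\ell$, the model and its gradient are computable in time polynomial in $n$ and $b$.*

By Lemma 1, for $\ell\ge5$ every $\frac1{32}$-simulation of this method has cost at least $c2^\ell\ge c\,e^{c\kappa^2}$. The exponent in Theorem 2 is therefore optimal up to a universal constant.

## 4 Applications

### 4.1 The Intermediate Regime

A learning problem is a sequence of sets of distributions, indexed by $n$. It is *learnable* by a class of methods if every inverse-polynomial error can be attained, for all large $n$, with polynomial $T$ and $p$ (for SGD) or polynomial cost (for SQ).

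**Corollary 1.** *Suppose Assumption R holds, $b$ and $1/\rho$ are polynomially bounded in $n$, $\rho b/\log n\to\infty$, and $b\rho^2\le c$.*

1. *Every problem learnable by SGD with gradient norm at most $R(n)$ is SQ learnable if and only if $R=O(\rho b\sqrt{\log n})$.*
2. *Every problem learnable by SGD with at most $p(n)$ parameters is SQ learnable if and only if $p=O((\rho b)^2\log n)$.*
3. *If both classes are restricted to efficient methods, the inclusion in part 1 holds when $R=o(\rho b/\log^2n)$ and fails when $R/(\rho b\sqrt{\log n})$ is unbounded.*

### 4.2 The Number of Parameters Needed for Parities

**Corollary 2.** *Suppose Assumption R holds, $\ell\le(\rho b)^2\le cb$, $n\ge2\ell+\log_2b+5$, and $\min\{\ell,\rho b\}\ge C\log(nTb)$. The least number of parameters with which SGD attains error $1/32$ on all of $\mathrm{PAR}_\ell$ in at most $T$ steps is $\Theta(\ell\,\rho^2b^2)$.*

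Within this range, at fixed precision, the required model size grows quadratically with the batch size. The lower bound holds for every architecture and initialization.

### 4.3 Private SGD

Private SGD (Abadi et al., 2016) clips each gradient to Euclidean norm $R$ and adds $\mathcal N(0,\sigma^2R^2I)$ to the sum over the batch. After rescaling to $R=1$, its one-pass version is Assumption G with $\kappa\le1/\sigma$.

**Corollary 3.** *For any fixed $c_0>0$, every problem learnable by one-pass private SGD with polynomial batch size and noise multiplier $\sigma\ge c_0/\sqrt{\log n}$ is SQ learnable.*

Privacy alone does not imply this conclusion, since parities are privately learnable (Kasiviswanathan et al., 2011).

## 5 Conclusion

In the intermediate regime, SGD exceeds SQ learning precisely when the contribution $R/b$ of one example exceeds $\rho\sqrt{\log n}$ by an unbounded factor. A polylogarithmic factor below this point, a Wasserstein coupling replaces each mini-batch by a Gaussian vector and makes the simulation efficient.

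Three matters are not settled here. For efficient methods we locate the threshold only within a polylogarithmic factor. Corollary 1 excludes the windows $\rho b=O(\log n)$ and $c<b\rho^2=O(\log n)$. Above the threshold we determine the cost of SQ simulation, but we do not claim that SGD emulates every sample-based learner.

## Appendix A. Supplement to Section 3

We first remove the influence of the SQ oracle by randomized rounding, as in Impagliazzo et al. (2022). Given an accuracy $\alpha\le1$, a simulator draws a fresh uniform offset $\omega\in[0,\alpha)$ for each query and rounds the answer down to $\omega+\alpha\mathbb Z$. Its *reference run* is the run in which the oracle answers exactly. In that run every rounded answer is within $\alpha$ of the true expectation.

**Lemma 3.** *If the simulator asks $k$ queries with tolerance $\tau\le\alpha\delta/(4k)$, then with probability at least $1-\delta/2$ every valid oracle produces the reference run.*

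*Proof.* In the reference run, each offset is independent of the query for which it is drawn. The exact answer is therefore within $\tau$ of the shifted grid with probability at most $2\tau/\alpha$. If this happens for no query, induction over the queries shows that all valid answers round to the reference answers. ∎

Our simulators output $f_{w_T}$ clipped to $[0,1]$. Clipping cannot increase the loss, and it bounds the loss by $1/2$. By Lemma 3, a $\delta$-simulation follows once the reference run is coupled to an execution of the SGD method with failure probability at most $\delta/2$.

### A.1 Proof of Theorem 1

At step $t$, draw a fresh $\zeta_t\sim\mathcal N(0,I)$ and put

$$
Y_t=m(w_t)+b^{-1/2}\Sigma(w_t)^{1/2}\zeta_t .
$$

Given the past and $Y_t$, draw the batch from its conditional law under the coupling (4), with $\delta$ replaced by $\delta/(4T)$. Conditionally on the past, the batch has law $\mathcal D^b$. Hence the batches are i.i.d. and independent of $w_0$. By the hypothesis on $\kappa$,

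$$
\max_{t<T}\|Y_t-\bar g_t\|_\infty\le\rho/8\qquad\text{with probability}\ge1-\delta/4. \tag{5}
$$

This construction applies to any recursion in which $w_t$ is determined before $\zeta_t$ is drawn. On the event (5), the grid point nearest to $Y_t$ is legal. This proves part 1.

For part 2, the simulator queries the coordinates of $\phi_{w_t}$ and their pairwise products with accuracy $\alpha$. This takes at most $2p^2$ queries per step. In the reference run it obtains $\widehat m$ with $\|\widehat m-m(w_t)\|_\infty\le\alpha$, and a symmetric covariance estimate with entrywise error at most $4\alpha$. Projecting onto the positive semidefinite cone gives $\widehat\Sigma$ with $\|\widehat\Sigma-\Sigma(w_t)\|_{HS}\le4p\alpha$.

The simulator takes $g_t$ to be the grid point nearest to $\widehat Y_t=\widehat m+b^{-1/2}\widehat\Sigma^{1/2}\zeta_t$. By Markov's inequality, $\max_t\|\zeta_t\|^2\le4Tp/\delta$ with probability at least $1-\delta/4$. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$. On this event, therefore,

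$$
\|\widehat Y_t-Y_t\|_\infty\le\alpha+4p\sqrt{\alpha T/\delta}\le\rho/16
$$

for $\alpha=c\rho^2\delta/(Tp^2)$. A further $\rho/16$ is available for numerical error in computing $\widehat Y_t$. Together with (5), this shows that the reference run is legal with probability at least $1-\delta/2$. Lemma 3 gives the stated tolerance. Apart from its queries, the simulator only samples and performs linear algebra in dimension $p$. ∎

### A.2 Proof of Theorem 2

Under Assumption G, let $r=\rho b$ and let $\nu$ be the standard Gaussian density on $\mathbb R^p$. Under Assumption R, let $r=\rho b/4$ and let $\nu$ be the $p$-fold product of

$$
\nu_1(u)=c_1e^{-U(u)},\qquad U(u)=\frac1{1-u^2},\qquad |u|<1,
$$

where $c_1$ normalizes the density. Fix the current state $w$, put $h(z)=\phi_w(z)/r$, and consider

$$
\frac rb\Big(\sum_{i=1}^bh(z_i)+\xi\Big),\qquad \xi\sim\nu. \tag{6}
$$

Under Assumption G, this vector is $g_t$. Under Assumption R, its nearest grid point is always a legal $g_t$. It therefore suffices to sample (6) within total variation distance $\delta/(2T)$ at each step. Set $\varepsilon=\delta/(8Tb)$.

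**Lemma 4.** *Under the hypotheses of Theorem 2, there are functions $L_z:\mathbb R^p\to[0,\infty)$, $z\in\mathcal Z$, such that*

$$
\int\big|L_z(u)\nu(u)-\nu(u-h(z))\big|\,du\le\varepsilon,\qquad \int L_z^2\,\nu\le e^{C\kappa^2}.
$$

**Truncation.** Let $\Gamma=e^{C\kappa^2}/\varepsilon$ and $\bar L_z=L_z\wedge\Gamma$. Then $\int(L_z-\bar L_z)\nu\le\Gamma^{-1}\int L_z^2\nu\le\varepsilon$. For a signed measure $\mu$ on $\mathcal Z$, write $\bar L_\mu=\sum_z\mu(z)\bar L_z$. Let $\nu_{\mathcal D}$ be the density of $h(z)+\xi$ when $z\sim\mathcal D$. For any two distributions,

$$
\int|\nu_{\mathcal D}-\nu_{\mathcal D'}|\le\int|\bar L_{\mathcal D-\mathcal D'}|\,\nu+4\varepsilon. \tag{7}
$$

**Choice of queries.** Draw $u_1,\dots,u_M$ independently from $\nu$. Symmetrization, the contraction inequality for Rademacher averages, and the maximal inequality for the $2|\mathcal Z|$ functions $\pm\bar L_z$ give

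$$
\mathbb E\sup_{\|\mu\|_1\le2}\Big[\int|\bar L_\mu|\,\nu-\frac1M\sum_{j=1}^M|\bar L_\mu(u_j)|\Big]\le4\Gamma\sqrt{\frac{2\log(2|\mathcal Z|)}M}. \tag{8}
$$

For $M=\lceil Cn\Gamma^2/\varepsilon^2\rceil$, we can thus fix points for which the supremum is at most $\varepsilon$. They depend on $w$ but not on $\mathcal D$.

The simulator asks the $M$ queries $z\mapsto\bar L_z(u_j)/\Gamma$ with accuracy $\alpha=\varepsilon/\Gamma$. By a fixed rule, it selects a distribution $\mathcal D'$ whose expectations are within $\alpha$ of all the rounded answers. In the reference run such a distribution exists, because $\mathcal D$ is one. Then $|\bar L_{\mathcal D-\mathcal D'}(u_j)|\le2\varepsilon$ for every $j$, and (7) and (8) give

$$
\mathrm{TV}(\nu_{\mathcal D},\nu_{\mathcal D'})\le\tfrac12(2\varepsilon+\varepsilon+4\varepsilon)\le4\varepsilon.
$$

**Replacement of the batch.** The simulator samples (6) with the $z_i$ drawn from $\mathcal D'$. To compare the two laws, replace the $b$ examples one at a time. Consecutive hybrids are, up to scaling, the convolutions of $\nu_{\mathcal D}$ and $\nu_{\mathcal D'}$ with a common law. Each replacement thus costs at most $4\varepsilon$ in total variation, and the total is at most $4b\varepsilon=\delta/(2T)$.

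There are $k=TM$ queries, with tolerance $\alpha\delta/(4k)$. The cost is $16k^3/(\alpha\delta)^2\le(enTb/\delta)^Ce^{C\kappa^2}$. ∎

### A.3 Proof of Theorem 3

We use an asymptotically good binary code (Spielman, 1996). For a universal $\eta\in(0,1/2)$, there is a map $\mathrm{Enc}:\{0,1\}^{2\ell}\to\{\pm1\}^N$, with $N\le C\ell$, that can be encoded in polynomial time and decoded in polynomial time from fewer than $\eta N$ errors.

**Encoding.** Put $E=\rho b$. Let $J$ be a power of two with

$$
C_2(E^2+\ell)\le J<2C_2(E^2+\ell),
$$

where $C_2$ is a large constant. The hypothesis on $b$ ensures $J\le b$. Choose $d$ with $16b\le2^d<32b$. The first $d$ bits of $x$ define its *bucket* $j(x)\in\{1,\dots,2^d\}$, and they are disjoint from $x'$.

Let $H$ be the $J\times J$ Hadamard matrix, with columns $H_j$, so that $H^\top H=JI$. Set $a^2=2^{14}E^2/(\eta J)$, which is at most $1$. Define

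$$
\Phi(x)=a\,H_{j(x)}\,\mathrm{Enc}(x')^\top\in\mathbb R^{J\times N}\quad\text{if }j(x)\le J,\qquad\Phi(x)=0\quad\text{otherwise}.
$$

Then $\|\Phi(x)\|_{HS}^2\le a^2JN\le CE^2\ell$.

**The model.** Given $w\in\mathbb R^{J\times N}$, form $\widehat Q=bH^\top w/(aJ)$ and round its entries to integers. For each row that differs from some $\mathrm{Enc}(x')$ in fewer than $\eta N$ positions, add $x'$ to a list. The *score* of a concept is the number of listed points, with multiplicity, that it labels $1$. Let $\widehat f_w$ be a concept of largest score, with ties broken by a fixed rule.

Choose a ball around $0$ small enough that, on it, the list is empty and $|\langle w,\Phi(x)\rangle|\le1$ for all $x$. Define $f_w(x)=\langle w,\Phi(x)\rangle$ on the ball and $f_w=\widehat f_w$ elsewhere. Outside the ball, the model is locally constant except on a null set. Hence $R\le2\max_x\|\Phi(x)\|_{HS}$, which gives $\kappa^2\le C\ell$. The number of parameters is $p=JN\le C\ell(E^2+\ell)$.

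**One step.** Take $w_0=0$ and $\gamma=1$, so that $\phi_0(x,y)=-y\Phi(x)$. Let row $j$ of $Q\in\mathbb Z^{J\times N}$ be the sum of $\mathrm{Enc}(x')$ over the positive examples in bucket $j$. Then

$$
bw_1=aHQ+\Xi,\qquad\|\Xi\|_{HS}^2\le2E^2JN.
$$

The bound on $\Xi$ holds for every legal rounding under Assumption R. Under Assumption G it holds with probability $1-e^{-cJ}$, by the chi-squared tail bound. It implies $\|\widehat Q-Q\|_{HS}^2\le2E^2N/a^2$.

Call a row *damaged* if at least $\eta N$ of its rounded entries differ from those of $Q$. A damaged row contributes at least $\eta N/4$ to the squared error. There are thus at most $8E^2/(\eta a^2)=J/2048$ damaged rows. An undamaged row lists nothing if its bucket holds no positive example, and it lists the correct $x'$ if the bucket holds exactly one.

**Occupancy.** The expected number of positive examples in a bucket is $\lambda=b/2^{d+1}\in(1/64,1/32]$. A bucket holds at least one with probability at least $63\lambda/64$, and at least two with probability at most $\lambda/64$.

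Multinomial counts are negatively associated, so Chernoff bounds apply to sums of either kind of indicator (Dubhashi and Ranjan, 1998). With probability $1-2e^{-cJ}$, at least $3\lambda J/4$ of the first $J$ buckets hold a positive example, and at most $\lambda J/32$ hold several. On this event, the number $k$ of buckets with exactly one is at least $\lambda J/2$. The rows that are damaged or multiply occupied number at most $\lambda J/16\le k/8$.

**Identification.** Condition on all buckets and labels. The $k$ isolated examples are then independent and uniform on the positive set. In either problem there are at most $4^\ell$ concepts, and each wrong concept labels a positive example $1$ with probability at most $1/2$.

By Hoeffding's inequality, except with probability $4^\ell e^{-k/18}$, no wrong concept accepts more than $2k/3$ of the isolated examples. The true concept then scores at least $7k/8$, and every other concept scores at most $2k/3+k/8<7k/8$. The list is nonempty, so $w_1$ lies outside the ball and $f_{w_1}$ is the true concept. Under Assumption R, this holds simultaneously for all legal roundings. For large $C_2$, the total failure probability is at most $2^{-\ell}$. The loss is always at most $2$, so increasing $C_2$ once more gives the stated error.

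For $\mathrm{LINE}_\ell$, a line that uniquely maximizes the score must contain two distinct listed points. Otherwise another line would score at least as much. It therefore suffices to search over lines through pairs of listed points, which takes polynomial time. ∎

## Appendix B. Supplement to Section 4

**Proof of Corollary 1.** For polynomial $T$, $p$ and $1/\delta$, the condition on $\rho b$ in Theorem 2 holds for large $n$. If $\kappa^2=O(\log n)$, the simulation has polynomial cost. This proves the inclusion in part 1, and $R^2\le p$ gives the inclusion in part 2. Theorem 1 gives the inclusion in part 3.

For the converses, take

$$
\ell=\big\lfloor\min\{cR^2/(\rho b)^2,\ \log^2n\}\big\rfloor
$$

in parts 1 and 3, and replace $R^2$ by $p$ in part 2. Along some subsequence, $\ell/\log n\to\infty$. For large $n$ we have $\ell\le(\rho b)^2\le cb$, so Theorem 3 applies and respects the prescribed bound on $R$ or $p$.

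Consider the problem that equals $\mathrm{LINE}_\ell$ on this subsequence and is empty elsewhere. Efficient SGD learns it with error $2^{-\ell}=n^{-\omega(1)}$. By Lemma 1, it is not SQ learnable. ∎

**Proof of Corollary 2.** Theorem 3 gives the upper bound. For the lower bound we may assume $p\le\ell(\rho b)^2\le b^2$, so Theorem 2 applies with $\delta=1/32$. With Lemma 1, it gives

$$
c2^\ell\le(CnTb)^C\exp\big(Cp/(\rho b)^2\big).
$$

The assumption $\ell\ge C\log(nTb)$, with a large enough constant, yields $p\ge c\ell(\rho b)^2$. ∎

**Proof of Corollary 3.** Apply Theorem 2 under Assumption G with $\kappa^2\le c_0^{-2}\log n$. That case of the proof does not use the normalization $\rho\le1$. ∎

## Appendix C. Deferred Proofs

### C.1 Proof of Lemma 1

Let $\mathcal U$ be the uniform distribution on $\mathcal Z$, and choose the concept $s$ uniformly. We claim that every query satisfies

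$$
\mathbb E_s(\mathbb E_{\mathcal D_s}\psi-\mathbb E_{\mathcal U}\psi)^2\le2^{-\ell}. \tag{9}
$$

By averaging over the other input bits, we may assume that $\psi$ depends only on $(x',y)$. For parities, the difference in (9) is the Fourier coefficient at $s$ of $(\psi(\cdot,0)-\psi(\cdot,1))/2$. Parseval's identity then gives the bound $1/(4^\ell-1)\le2^{-\ell}$.

For lines, the average of the $\mathcal D_s$ is $\mathcal U$. Up to a term that does not depend on $s$,

$$
\mathbb E_{\mathcal D_s}\psi=2^{-\ell}\sum_{u\in\mathbb F_{2^\ell}}\widetilde\psi(u,s_1u+s_2),\qquad \widetilde\psi=\frac{\psi(\cdot,1)}2-\frac{\psi(\cdot,0)}{2(2^\ell-1)}.
$$

The summands are pairwise independent and bounded by $1$, which proves (9).

We may assume $\tau\le1/32$, at the price of a constant factor in the cost. Fix the randomness of the method and answer its queries according to $\mathcal U$. Clip its output to $[0,1]$ and regard the loss of that predictor as one more query. Under $\mathcal U$, this loss is at least $1/8$.

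By (9) and Chebyshev's inequality, for all but a fraction $(k+1)2^{-\ell}/\tau^2$ of the concepts, every answer is valid and the loss is at least $3/32$. If that fraction were at most $1/4$, the average error would exceed $1/16$. ∎

### C.2 Proof of Lemma 2

We use three published facts, for $q\ge2$.

- **Hypercontractivity** (Nelson, 1973). An element $P$ of the $k$th Gaussian chaos satisfies $\|P\|_{L_q}\le(q-1)^{k/2}\|P\|_{L_2}$.
- **Rosenthal's inequality** (Pinelis, 1994, Theorem 4.1). Independent centered real variables satisfy $\|\sum_iW_i\|_{L_q}\le C\sqrt q\,(\sum_i\mathbb EW_i^2)^{1/2}+Cq\,(\sum_i\mathbb E|W_i|^q)^{1/q}$.
- **Transport by a flow** (Ambrosio et al., 2008, Proposition 8.1.8). A weakly continuous curve of probability measures that solves the continuity equation for an integrable, spatially Lipschitz velocity field is the image of its initial law under the flow of that field.

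If $q>b$, any coupling works, because $|\langle v,S\rangle|\le b$ and $\|\langle v,G\rangle\|_{L_q}\le\sqrt{qb}$. Assume from now on that $q\le b$.

**Step 1: Interpolation.** Let $\Lambda=\operatorname{Cov}S\preceq bI$, and define the commuting matrices

$$
K=\Lambda+64qI,\qquad A_t=e^{-tK^{-1/2}},\qquad V_t=K-A_t^2\Lambda,\qquad B_t=A_tV_t^{-1/2}.
$$

With an independent $Z\sim\mathcal N(0,I)$, put $F_t=A_tS+V_t^{1/2}Z$. Then $F_0=S+8\sqrt q\,Z$, and the law of $F_t$ converges to $\mathcal N(0,K)$. Differentiating gives

$$
\dot F_t=-K^{-1/2}A_t(S-\Lambda B_tZ).
$$

The laws of $F_t$ therefore solve the continuity equation with velocity $\Psi_t(y)=\mathbb E[\dot F_t\mid F_t=y]$.

Since $Z=V_t^{-1/2}(F_t-A_tS)$, this field is a linear function of $y$ and $\mathbb E[S\mid F_t=y]$. The Jacobian of the latter is $\operatorname{Cov}(S\mid F_t=y)A_tV_t^{-1}$, which is bounded uniformly in $y$ and $t$. Hence the solution of $\dot Y_t=\Psi_t(Y_t)$ with $Y_0=F_0$ has the law of $F_t$ at each time. We will prove

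$$
\int_0^\infty\|\langle v,\Psi_t(F_t)\rangle\|_{L_q}\,dt\le Cq\log(eb). \tag{10}
$$

Given (10), $Y_t$ converges in $L_q$ to some $Y_\infty\sim\mathcal N(0,K)$, and $\|\langle v,Y_\infty-Y_0\rangle\|_{L_q}$ obeys the same bound. On an extended probability space, write $Y_\infty=G+8\sqrt q\,Z'$, where $G\sim\mathcal N(0,\Lambda)$ and $Z'\sim\mathcal N(0,I)$. Then

$$
S-G=(Y_0-Y_\infty)+8\sqrt q\,(Z'-Z).
$$

The last term contributes at most $16q$ in direction $v$, which proves the lemma.

**Step 2: Decomposition of the velocity.** Fix $t>0$ and drop it from the notation. The inequality $e^x\ge1+x+x^2/2$ for $x\ge0$ gives

$$
B^{-2}=Ke^{2tK^{-1/2}}-\Lambda\succeq64qI+2tK^{1/2}+2t^2I. \tag{11}
$$

Thus $\beta:=\|B\|\le\min\{1/(8\sqrt q),\,1/t\}$. Put $\theta=K^{-1/2}Av$. Then $\theta^\top\Lambda\theta\le1$, and $V\preceq K$ gives $\|\theta\|\le\beta$.

Let $X_i'$ be independent copies of the $X_i$, and set

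$$
\Delta_i=X_i'-X_i,\qquad a_i=\langle\theta,\Delta_i\rangle,\qquad u_i=B\Delta_i,\qquad\mathcal E(u)=e^{\langle u,Z\rangle-\|u\|^2/2}.
$$

These satisfy $|a_i|\le2\beta$, $\|u_i\|\le2\beta$ and $b\,\mathbb Ea_1^2\le2$.

Exchanging $X_i$ with $X_i'$ turns $F$ into $F+A\Delta_i=AS+V^{1/2}(Z+u_i)$. For bounded $\psi$, centering and the Gaussian shift formula give

$$
\mathbb E[\langle\theta,X_i\rangle\psi(F)]=\tfrac12\mathbb E\big[a_i(\psi(F+A\Delta_i)-\psi(F))\big]=\tfrac12\mathbb E[W_i\,\psi(F)],
$$

where $W_i=a_i(\mathcal E(u_i)-1)$. Also, $\langle\theta,\Lambda BZ\rangle=\frac b2\mathbb E[a_1\langle u_1,Z\rangle\mid Z]$. Consequently,

$$
\langle v,\Psi(F)\rangle=-\tfrac12\mathbb E[I_1+I_2\mid F],
$$

where

$$
I_1=\sum_{i=1}^b\big(W_i-\mathbb E[W_i\mid Z]\big),\qquad I_2=b\,\mathbb E\big[a_1(\mathcal E(u_1)-1-\langle u_1,Z\rangle)\mid Z\big].
$$

We use the chaos expansion $\mathcal E(u)=\sum_{k\ge0}\mathcal E_k(u)$, in which $\mathbb E[\mathcal E_k(u)\mathcal E_k(u')]=\langle u,u'\rangle^k/k!$.

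**Step 3: The fluctuation $I_1$.** For fixed $u$ with $\|u\|\le2\beta$, hypercontractivity and $2\beta\sqrt q\le1/4$ give

$$
\|\mathcal E(u)-1\|_{L_q}\le\sum_{k\ge1}(2\beta\sqrt q)^k\le3\beta\sqrt q.
$$

Minkowski's inequality in $L_{q/2}$ then yields

$$
\big\|b\,\mathbb E[W_1^2\mid Z]\big\|_{L_{q/2}}\le9\beta^2q\cdot b\,\mathbb Ea_1^2\le18\beta^2q.
$$

Moreover, $b\,\mathbb E|a_1|^q\le2(2\beta)^{q-2}\le2q\cdot q^{-q/2}$ and $(2q)^{1/q}\le2$. Hence $(b\,\mathbb E|W_1|^q)^{1/q}\le6\beta$.

Conditionally on $Z$, the $W_i$ are independent. Applying Rosenthal's inequality given $Z$ and then taking the $L_q$ norm over $Z$, we obtain

$$
\|I_1\|_{L_q}\le Cq\beta\le Cq/t.
$$

**Step 4: The remainder $I_2$.** The variable $I_2$ has components only in chaoses $k\ge2$. The $k$th component has $L_2$ norm $\|T_k\|_{HS}/\sqrt{k!}$, where $T_k=b\,\mathbb E[a_1u_1^{\otimes k}]$.

Work in an eigenbasis of $\Lambda$, and write $\Lambda_j,K_j,B_j$ for the eigenvalues. By (11) and the arithmetic–geometric mean inequality,

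$$
B_j^2B_l^2\le\frac1{4t^2\sqrt{K_jK_l}}\le\frac{K_j^{-1}+K_l^{-1}}{8t^2}.
$$

The tensor $M_k=b\,\mathbb E[a_1\Delta_1^{\otimes k}]$ is symmetric, so

$$
\|T_k\|_{HS}^2\le\frac{\beta^{2k-4}}{4t^2}\sum_{j_1,\dots,j_k}K_{j_1}^{-1}(M_k)_{j_1\dots j_k}^2.
$$

The variables $\sqrt{b/(2\Lambda_j)}\,\Delta_{1,j}$ with $\Lambda_j>0$ are orthonormal, and $\Delta_{1,j}=0$ when $\Lambda_j=0$. For fixed $j_2,\dots,j_k$, apply Bessel's inequality to $a_1\Delta_{1,j_2}\cdots\Delta_{1,j_k}$ and use $K_j\ge\Lambda_j$. Summing over $j_2,\dots,j_k$ bounds the last sum by

$$
2b\,\mathbb E\big[a_1^2\|\Delta_1\|^{2k-2}\big]\le4^k.
$$

Thus $\|T_k\|_{HS}\le(2/t)(2\beta)^{k-2}$, and hypercontractivity gives

$$
\|I_2\|_{L_q}\le\frac{2q}t\sum_{k\ge2}(2\beta\sqrt q)^{k-2}\le\frac{3q}t.
$$

**Step 5: Integration.** By conditional Jensen's inequality, Steps 2–4 bound the integrand in (10) by $Cq/t$.

Near $0$ and $\infty$, a crude bound suffices. We have $\|\theta\|\le\|A\|/(8\sqrt q)$, $\|S\|\le b$, $\|\Lambda\|\le b$ and $\|K\|\le65b$. The integrand is therefore at most

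$$
\|\langle\theta,S-\Lambda BZ\rangle\|_{L_q}\le2b\|A\|\le2b\,e^{-t/(9\sqrt b)}.
$$

Use $Cq/t$ on $[1/b,\,18b^{3/2}]$ and the crude bound elsewhere. The first range contributes $Cq\log(eb)$, and the rest contributes at most a constant. This proves (10). ∎

### C.3 Proof of Lemma 4

Under Assumption G, take $L_z(u)=\nu(u-h(z))/\nu(u)$. Then $\int L_z^2\nu=e^{\|h(z)\|^2}\le e^{\kappa^2}$.

Under Assumption R, put $U_0=1\vee\log(2c_1p/\varepsilon)$ and $\mathcal I=\{u\in(-1,1):U(u)\le U_0\}$. The complement of $\mathcal I$ has $\nu_1$-mass at most $\varepsilon/p$. The hypothesis on $\rho b$ ensures $|h_j(z)|\le1/r\le1/(8U_0)$.

For $u\in\mathcal I$ and $|s|\le1/(8U_0)$,

$$
|(u+s)^2-u^2|\le\frac{17}{8}|s|\le\frac{1-u^2}3.
$$

Hence $|u+s|<1$ and $U(u+s)\le\frac32U(u)$. Since $|U'|\le2U^2$ and $|U''|\le10U^3$, Taylor's theorem gives

$$
e^{U(u+s)-U(u)}\le1+sU'(u)+Cs^2U(u)^4e^{U(u)/2}.
$$

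Integrate against $\nu_1$ over $\mathcal I$. The linear term vanishes by symmetry, and $U^4e^{-U/2}$ is bounded. Therefore

$$
\int_{\mathcal I}\frac{\nu_1(u)^2}{\nu_1(u+s)}\,du\le1+Cs^2.
$$

Define $L_z(u)=\nu(u-h(z))/\nu(u)$ if $u-h(z)\in\mathcal I^p$, and $L_z(u)=0$ otherwise. The omitted mass is at most $\varepsilon$. Finally, $\|h(z)\|\le4\kappa$, so

$$
\int L_z^2\,\nu\le\prod_{j=1}^p\big(1+Ch_j(z)^2\big)\le e^{C\kappa^2}.\qquad∎
$$
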